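# ON THE NUMBER OF INEQUALITIES NEEDED TO CERTIFY GOMORY'S PERIODIC SOLUTIONS

Claude

*Autonomous unpublished manuscript*

Consider the integer program

$$\text{maximize } \bar c x,\qquad Ax=b,\quad x\ge 0 \text{ and integer},\tag{1}$$

where $A$ is an $m\times(m+n)$ integer matrix containing an identity matrix. Write $A=(B,N)$, with $B$ an optimal basis of the linear relaxation, and put $D=|\det B|$. The group $G=\mathbb Z^m/B\mathbb Z^m$ has order $D$ and is generated by the images $g_1,\dots,g_n$ of the columns of $N$. Let $c\ge0$ be the vector of relative costs with signs reversed, and let $b$ also denote its own class in $G$. Gomory¹ proved that, for $b$ far enough inside the cone spanned by $B$, problem (1) reduces to the group problem

$$\text{minimize } cy,\qquad g(y):=\sum_{j=1}^n y_jg_j=b,\quad y\in\mathbb Z^n_+ .\tag{2}$$

His Theorem 3 solves (2) for all $D$ values of $b$ in $O(nD)$ steps, by a recursion that also proves the solutions optimal.

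We ask how far $nD$ can be lowered. When $n$ is at least a fixed power of $D$, we determine up to a constant factor the worst-case size of a proof of optimality by linear inequalities, by a test set, or by additions and minima. The size is the same in all three cases, and an algorithm attains it. It has order $nD$ only when $n$ is close to one of $D,\ D^{1/2},\ D^{1/3},\dots$. The theorems are stated first and proved afterwards.

Put $|y|=\sum y_j$. Order $\mathbb Z^n_+$ by cost, break ties by $|y|$, and break the remaining ties lexicographically. This order $\prec$ is a well-ordering and is preserved by addition. Let $y(b)$ be the least solution of $g(y)=b$, and call $T=\{y(b):b\in G\}$ the *table*. The costs for which the table remains optimal form the cone

$$C(T)=\{c'\ge 0:\ c'y\ge c'y(g(y))\text{ for all }y\in\mathbb Z^n_+\}.$$

We consider three ways of certifying a table.

- An *extended formulation* of $C(T)$ is a system of linear equations and inequalities, in $c'$ and any number of further variables, whose projection is $C(T)$. Its size is the number of inequalities.
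- A *test set* is a set of integer vectors $v$ with $g(v)=0$ such that every $y\in\mathbb Z^n_+\setminus T$ satisfies $y-v\ge0$ and $y-v\prec y$ for one of them. Its size is the number of vectors.
- A *min-plus check* is a fixed sequence of additions and two-term minima, starting from $0,c'_1,\dots,c'_n$, followed by tests of the form "this result is at least $c'y(b)$." For $c'\ge0$, all tests must succeed exactly when $c'\in C(T)$. Its size is the number of operations and tests.

Each may be designed with full knowledge of $T$. Gomory's recursion, taken twice around each cycle, gives a min-plus check of size $O(nD)$.

Throughout, $k\ge2$ is a fixed integer, implied constants may depend on $k$, and

$$W=n^k+D^{1+1/k}.\tag{3}$$

**THEOREM 1.** *For every group problem (2) with real costs $c\ge0$, the table can be computed deterministically in $O(W)$ steps. It has an extended formulation, a test set and a min-plus check, each of size $O(W)$.*

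As in reference 1, the group is supposed to be in standard form. A step is an addition, subtraction or comparison of numbers, a group operation, or a look-up. Vectors are stored as lists of their nonzero entries.

For $2\le n<D$ there is exactly one $k$ with

$$n^{k-1}<D\le n^k.\tag{4}$$

Our main result is that, for this $k$, the sizes in Theorem 1 cannot be improved.

**THEOREM 2.** *For each $k\ge2$ there are $\gamma>0$ and $D_0$ with the following property. Whenever $D\ge D_0$ and (4) holds, there is a problem (2) with $n$ columns in the cyclic group of order $D$, with positive costs and a unique optimum for every $b$, such that every extended formulation of $C(T)$ has at least $\gamma W$ inequalities.*

**THEOREM 3.** *For the problems of Theorem 2, with $D_0$ enlarged if necessary, every test set and every min-plus check has size at least $\gamma W/3$.*

These examples arise from programs (1) with a single row and $B=(D)$. Under (4) we have $W\le 2nD$. The exponent of $W$, as a function of $\log n/\log D$, is alternately constant and rising:

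| order of $n$ | $D^{1/3}$ | $D^{4/9}$ | $D^{1/2}$ | $D^{3/4}$ | $D$ |
|---|---|---|---|---|---|
| order of $nD$ | $D^{4/3}$ | $D^{13/9}$ | $D^{3/2}$ | $D^{7/4}$ | $D^2$ |
| order of $W$ | $D^{4/3}$ | $D^{4/3}$ | $D^{3/2}$ | $D^{3/2}$ | $D^2$ |

Thus raising the number of columns from $D^{1/2}$ to $D^{3/4}$ changes the worst-case size of a certificate only by a constant factor.

Test sets for (2) are Gröbner bases of the lattice $g(v)=0$, and $C(T)$ is the corresponding Gröbner cone. Sturmfels, Weismantel and Ziegler² developed this connection and gave bounds on the size of the basis. The upper bound on test sets in Theorem 1 is of a kind known for all monomial ideals.³ What we add on that side is an algorithm whose total work is no larger. We know of no earlier lower bound for extended formulations of these cones. The exponential bounds for knapsack polytopes⁴ concern a different object and do not fix the power of $D$.

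Among algorithms, the closest are those for the unbounded knapsack problem with weights at most $D$. Up to logarithmic factors, Chan and He⁵ take $nD$ steps, and Deng, Mao and Zhong⁶ reduce the problem to min-plus convolution of length $D$. That convolution is now known to be truly subquadratic,⁷ and the best exponent we know of for integer data is $1.834$.⁸ Even if this saving carried over in full to give $n^{0.834}D$ steps for (2), Theorem 1 would be faster for $D^{0.6}\le n\le D^{0.85}$. On the other hand, for cyclic groups with $n$ near $D$, repeated convolution is faster than $W$. So our lower bounds concern the three kinds of certificate above, and they do not extend to unrestricted algorithms.

We begin the proofs with Theorem 1. If $y\in T$ and $0\le z\le y$, then $z\in T$, since otherwise replacing $z$ by $y(g(z))$ inside $y$ would give an earlier solution. Hence $\prod(y_j+1)\le D$, and the support of $y$ has at most $\log_2D$ elements. This is the counting behind Gomory's Theorem 4, and it is also the starting point of reference 6.

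Let $e_j$ be the $j$th unit vector. If $y_j>0$, call $y-e_j$ a *parent* of $y$, and call $y$ a *child* of $y-e_j$. For $z\in T$ let $d(z)$ be the number of its children in $T$. For nonzero $y\in T$ let $\delta(y)$ be the least value of $d$ on the parents of $y$, and put $\delta(0)=n$. The next lemma extends the argument that Chiba and Nishizeki⁹ used for listing triangles.

**LEMMA 1.** $\displaystyle\sum_{y\in T}(1+|\operatorname{supp}y|)\,\delta(y)=O(W).$

*Proof:* Fix $j\ge1$, and let $F$ be a nonempty subset of $T$ whose members have $|y|\ge j$. Suppose that every parent of a member of $F$ has at least $\lambda$ children in $F$. Write one member as $z+e_{i_1}+\dots+e_{i_j}$. We can replace these $j$ unit vectors one after another, each in at least $\lambda$ ways, without leaving $F$. A given final vector arises at most $j!$ times. Thus $\lambda^j/j!\le D$, and $\lambda\le jD^{1/j}$.

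Some $z$ is therefore a parent of at least one and at most $jD^{1/j}$ members of $F$. Each of them has $\delta(y)\le d(z)$. Remove them and repeat. No $z$ is chosen twice, so

$$\sum_{y\in F}\delta(y)\le jD^{1/j}\sum_z d(z),\tag{5}$$

where $z$ runs over the parents of members of $F$.

For the members of $T$ with $|y|=k$, take $j=k$. The last sum in (5) is at most $kD$, because each such member has at most $k$ parents. Their contribution to the lemma is $O(D^{1+1/k})$.

For the members with $|y|>k$, take $j=k+1$. The last sum is at most $D\log_2D$, so their contribution is $O(D^{1+1/(k+1)}\log^2D)=O(D^{1+1/k})$.

There are $O(n^{k-1})$ members with $|y|<k$, and each has $\delta(y)\le n$. ∎

The algorithm settles the members of $T$ in increasing order, as in Dijkstra's method and in Gröbner basis conversion.¹⁰ Like the locally shortest paths of Demetrescu and Italiano,¹¹ it uses the optimality of parts to restrict the candidates.

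Each unsettled $b\in G$ keeps as its *label* the least vector with sum $b$ that has been offered so far. Each settled vector $z$ keeps, at the address $g(z)$, the list of those $j$ for which $z+e_j$ is settled. First settle $0$ and offer $e_1,\dots,e_n$. Then repeat the following until all of $G$ is settled.

1. Settle the least label $y$ of an unsettled element, together with that element.
2. For each $i\in\operatorname{supp}y$, append $i$ to the list of $y-e_i$.
3. Choose a parent of $y$ whose list is shortest, and offer $y+e_j$ for every $j$ on that list.

Once all parents of a vector $u\ne0$ have been settled and processed, $u$ has been offered. This is clear for $|u|=1$. Otherwise let $y=u-e_j$ be the parent settled last, and let $y-e_i$ be the vector chosen in step 3. Then $(y-e_i)+e_j=u-e_i$ is a parent of $u$, so it is settled and $j$ is on the chosen list.

Correctness follows by induction. Suppose that the settled vectors form an initial segment of $T$, and let $u$ be the next member. Its parents are earlier members of $T$, so $u$ has been offered and is the label of $g(u)$. The label of any other unsettled $b$ is at least $y(b)$, which comes after $u$. Hence $u$ is settled next.

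When $y$ is settled, at most $\delta(y)$ vectors are offered. Forming one, or comparing it with a label, takes $O(1+|\operatorname{supp}y|)$ steps. To find least labels, place the elements of $G$ at the leaves of a tree of depth $k+1$ and branching at most $\lceil D^{1/(k+1)}\rceil$. Each node points to the least unsettled label below it. An offer needs $O(1)$ comparisons, all involving the offered vector. Removing a settled element needs $O(D^{1/(k+1)})$ comparisons of $O(\log D)$ steps each. By Lemma 1, the total work is $O(W)$.

Call the componentwise minimal members of $\mathbb Z^n_+\setminus T$ *corners*. All parents of a corner lie in $T$, so every corner is offered, and there are $O(W)$ of them. Any $y\notin T$ satisfies $y\ge u$ for some corner $u$, and replacing $u$ by $y(g(u))$ gives an earlier solution. Repeating this ends at $y(g(y))$. Thus the vectors $u-y(g(u))$ form a test set, and

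$$C(T)=\{c'\ge0:\ c'u\ge c'y(g(u))\text{ for every corner }u\}.\tag{6}$$

The cost of each corner and of each nonzero member of $T$ follows from that of a parent by one addition. So (6) also gives a min-plus check of size $O(W)$, and Theorem 1 is proved.

For Theorem 2 we need a table whose optimality depends on a large grid of inequalities. Fix $r\ge1$, which will be $k$ or $k-1$, and put

$$K=2r+1,\qquad I=\{1,\dots,r+1\},\qquad J=\{r+2,\dots,K\}.$$

The constants $a_1,a_2,\dots\ge1$ below depend only on $r$. Define linear forms on $\mathbb Z^{r+1}$ by

$$\ell_i(u)=u_i\quad(i\in I),\qquad \ell_{r+1+j}(u)=\sum_{i\in I}i^{\,j-1}u_i\quad(1\le j\le r).$$

By Descartes' rule of signs, every square submatrix of $(i^{\,j-1})$ is nonsingular. Hence any $r+1$ of these $K$ forms are linearly independent.

Let $w_i=(1,i,\dots,i^{r-1})\in\mathbb Z^r$ for $i\in I$, and let $w_{r+1+j}$ be the $j$th unit vector of $\mathbb Z^r$. Then

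$$\sum_{i\in I}\ell_i(u)w_i=\sum_{i\in J}\ell_i(u)w_i.\tag{7}$$

Let $H$ be the abelian group with generators $h_1,\dots,h_K$ and the single relation $\sum_Ih_i=\sum_Jh_i$. It is free on $h_1,\dots,h_{K-1}$. Call a pair of indices $i,j$ *forbidden* if $i=j$, or if $i\in I$ and $j\in J$.

Take an integer $q\ge1$ and put $X=\{1,\dots,q\}^{r+1}$. We define the columns first in $\Gamma=H\oplus\mathbb Z^r$.

- For each $i$ and each $x\in\ell_i(X)$ there is a *main column* $(h_i,xw_i)$, which we name $[i,x]$ and assign to class $i$. Its cost $p_i$ lies between $2$ and $7$ and depends only on $i$. We require $\sum_Ip_i=\sum_Jp_i$.
- For each forbidden pair there is a *pair column* $(h_i+h_j,0)$, of cost between $1$ and $2$.
- For each $i\in J$ there is a *step column* $(0,w_i)$, of cost between $\varepsilon/q$ and $2\varepsilon/q$.

All vectors $xw_i$ are nonnegative with entries $O(q)$. We can therefore fix $\varepsilon>0$, depending only on $r$, so that the $\mathbb Z^r$-part of the sum of any two main columns can be made from step columns at cost at most $1$.

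There are $O(q)$ columns so far. We bring their number up to $n$ with copies of a step column, each costing more than $7K$. All columns other than main columns are called *auxiliary*. Choose the $p_i$ and the auxiliary costs so that their only integer linear relations are the multiples of $\sum_Ip_i-\sum_Jp_i=0$. This is possible near $p_i=3$ on $I$ and $p_i=3(r+1)/r$ on $J$, since only countably many proper subspaces must be avoided. Call the resulting cost vector $c^0$.

A solution of cost at most $7K$ has its sum in a box of $\Gamma$ whose $H$-coordinates are $O(1)$ and whose other $r$ coordinates are $O(q)$. Reading the coordinates as digits in a mixed radix gives a homomorphism $\Gamma\to\mathbb Z$ that sends one step column to $1$ and maps the box injectively into an interval of length $O(q^r)$. Follow it by reduction modulo $D$. For a suitable $a_1$, the conditions

$$a_1q\le n,\qquad a_1q^r\le D\tag{8}$$

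then give a problem (2) with $n$ columns generating $\mathbb Z_D$. In it, *two solutions of cost at most $7K$ with the same sum in $\mathbb Z_D$ have the same sum in $\Gamma$.*

For $u\in X$, let $\alpha(u)$ be the solution consisting of the columns $[i,\ell_i(u)]$ with $i\in I$, and let $\beta(u)$ consist of those with $i\in J$. They have the same cost under $c^0$, and by (7) they have the same sum.

**LEMMA 2.** *There is a family $T=\{y(b):b\in\mathbb Z_D\}$ of $c^0$-optimal solutions such that every other $c^0$-optimal solution for $b$ has the form $y(b)+\alpha(u)-\beta(u)$ with $u\in X$. Every $\beta(u)$ belongs to $T$.*

*Proof:* Two main columns whose classes form a forbidden pair cost at least $4$. A pair column and step columns can replace them at cost at most $3$. So an optimal solution uses one main column from each class of a set $S$, where $S\subseteq I$ or $S\subseteq J$, and no other main column.

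If $S=I$, the main part is some $\alpha(u)$, and exchanging it for $\beta(u)$ gives an optimal solution with $S=J$. For the first assertion it therefore suffices to show that each $b$ has only one optimal solution with $S\ne I$. That solution will be $y(b)$.

Two such solutions have equal cost. By the choice of $c^0$, they have the same auxiliary part and the same $S$. Their main parts then have the same sum in $\mathbb Z_D$, hence in $\Gamma$. The vectors $w_i$ with $i\in S$ are linearly independent, so the main parts agree.

Now take a solution with the same sum as $\beta(u)$ and no greater cost. The sums agree in $\Gamma$. Let $\nu_i$ count the occurrences of $h_i$ in its main and pair columns. In terms of indicator vectors, $\nu=1_J+z(1_I-1_J)$ for an integer $z$. Since $\nu\ge0$, we have $\nu=1_I$ or $\nu=1_J$. No pair column can then occur, so the cost is at least $\sum_Jp_i$. Thus $\beta(u)$ is optimal, and it has $S=J$. ∎

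Call a function $s$ on $X$ *admissible* if it is nonnegative and has the form

$$s(u)=\sum_{i=1}^K\psi_i(\ell_i(u))$$

for some real functions $\psi_i$. Given such an $s$ and a number $\lambda>0$, change the cost of $[i,x]$ by $\lambda\psi_i(x)$ for $i\in I$, and by $-\lambda\psi_i(x)$ for $i\in J$. The new cost vector $c^s$ satisfies

$$c^s\bigl(\alpha(u)-\beta(u)\bigr)=\lambda s(u).\tag{9}$$

Since $c^0$ is positive, only finitely many solutions lie below any given cost. For small $\lambda$, therefore, $c^s$ is positive and every $c^s$-optimal solution is $c^0$-optimal. By Lemma 2 and (9), all members of $T$ are then $c^s$-optimal.

For $s\equiv1$ they are the only optimal solutions. We take this cost vector as the one in Theorem 2. Its table is $T$, and $c^s\in C(T)$ for every admissible $s$.

The lower bound rests on the following lemma, whose proof we postpone.

**LEMMA 3.** *Admissible functions $s_u$, one for each $u\in X$ and with $s_u(u)=1$, can be chosen at random in such a way that, for every fixed $R\subseteq X$,*

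$$\mathbb E\,\#\{u\in R:\ s_u\text{ has no zero in }R\}\le a_2 .$$

We apply it by the covering method of Yannakakis.¹² Let a polyhedron $E$, described by equations and by $\mu$ inequalities $f\ge0$, project onto $C(T)$. Because $\beta(u)\in T$, the inequality $c'(\alpha(u)-\beta(u))\ge0$ is valid on $E$. It defines a face $E_u$, which is nonempty since $c^0\in C(T)$. For each of the $\mu$ inequalities put

$$R_f=\{u\in X:\ f\text{ vanishes on all of }E_u\}.$$

Then $E_u$ consists of the points of $E$ at which every $f$ with $u\in R_f$ vanishes.

Let $s$ be admissible, and let $z\in E$ project to $c^s$. By (9), $z\in E_u$ exactly when $s(u)=0$. If $s(u)>0$, some $f$ therefore has $u\in R_f$ and $f(z)>0$. For this $f$, the point $z$ lies in no $E_{u'}$ with $u'\in R_f$, so $s$ has no zero in $R_f$.

Taking $s=s_u$, we see that in every outcome each $u\in X$ is counted in Lemma 3 for at least one of the sets $R_f$. Taking expectations gives

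$$\mu\ge q^{r+1}/a_2.\tag{10}$$

Under (4), and for $D\ge D_0$, the conditions (8) allow both of the choices

$$r=k,\quad q=\lfloor D^{1/k}/a_1\rfloor,\qquad\text{and}\qquad r=k-1,\quad q=\lfloor n/a_1\rfloor .$$

The first makes the right side of (10) at least a constant times $D^{1+1/k}$. The second makes it at least a constant times $n^k$. The better of the two proves Theorem 2, subject to Lemma 3.

*Proof of Lemma 3:* We use random homomorphisms from $\mathbb Z$ to the circle. Pulling inequalities back along homomorphisms is an idea of Gomory,¹³ and Erdős¹⁴ used random homomorphisms to find sum-free sets.

Write $\|z\|$ for the distance from $z$ to the nearest integer. Choose the following constants, in order. All depend only on $r$.

- Positive integers $M\le Q$ such that each $M\ell_i$ is an integer combination of any $r+1$ of the forms, with coefficients of absolute sum at most $Q$. In particular, the coefficients of $\ell_i$ itself have absolute sum at most $Q$.
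- $p=64K^2$, and $\rho\in(0,\tfrac12)$ with $\cos^{2p}(\pi\rho)\ge\frac12$.
- $\eta=\rho/(2Q)$ and $\zeta=\eta/(2Q)$.
- An integer $P\ge Q$ so large that $\cos^{2P}(\pi\zeta)\le\kappa$, where $\Phi=(2P+1)^{r+1}$ and $\kappa=1/(3\Phi)$.
- An integer $t\ge4\Phi/\eta$.

A *type* is a subset of $\{1,\dots,K\}$ with at least $r+1$ elements. For nonzero $v\in\mathbb Z^{r+1}$, at most $r$ of the forms vanish at $v$, so $\tau(v)=\{i:\ell_i(v)\ne0\}$ is a type.

For each type $\tau$ choose $\theta_{\tau,1},\dots,\theta_{\tau,t}$ uniformly in $\mathbb R/\mathbb Z$, all choices being independent. For integers $x$ put

$$\|x\|_\tau=\frac1t\sum_{j=1}^t\|\theta_{\tau,j}x\|.$$

This function is even and subadditive. Say that $x$ is *$\tau$-small* if $\|x\|_\tau\le\eta$, and *$\tau$-large* if $\|Mx\|_\tau>Q\eta$. No integer is both, since $M\le Q$. Let $Y_\tau$ be the set of integers that are $\tau$-large and are $\sigma$-small for every type $\sigma\ne\tau$. These sets are disjoint and do not contain $0$. Define

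$$\omega_i(x)=\begin{cases}0&\text{if }x=0,\\ -1/|\tau|&\text{if }x\in Y_\tau\text{ and }i\in\tau,\\ K&\text{otherwise,}\end{cases}\qquad\quad \Psi(v)=1+\sum_{i=1}^K\omega_i(\ell_i(v)).$$

We claim that $\Psi\ge0$ on $\mathbb Z^{r+1}$. This is clear if some term equals $K$. Otherwise each value $\ell_i(v)$ is zero or lies in some $Y_\tau$ with $i\in\tau$. Suppose that a type $\tau$ occurs. If $r+1$ of the values were $\tau$-small, then by the choice of $M$ and $Q$ no value could be $\tau$-large. Every value outside $Y_\tau$ is $\tau$-small, so at least $r+1$ of the $2r+1$ values lie in $Y_\tau$. Hence no second type occurs. There are at most $|\tau|$ negative terms, each equal to $-1/|\tau|$, and the claim follows.

Put $s_u(u')=\Psi(u'-u)$. This function is admissible, and $s_u(u)=1$. Call $v\ne0$ *good* if $\ell_i(v)\in Y_{\tau(v)}$ for every $i\in\tau(v)$. A good vector has $\Psi(v)=0$. We must show that for almost every $u\in R$, some difference $u'-u$ with $u'\in R$ is good.

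There are $\Phi$ linear forms on $\mathbb Z^{r+1}$ with integer coefficients in $[-P,P]$. Call them *short*. A *star* is a finite nonempty set of nonzero vectors on which every short form either vanishes identically or takes distinct nonzero values. A nonempty subset of a star is a star. The $\ell_i$ are short, so all members of a star have the same type. We shall prove that for every fixed star $V$,

$$\Pr(V\text{ contains no good vector})\le a_3|V|^{-2\Phi}.\tag{11}$$

First consider a single uniform $\theta$ and a star $V$ of type $\tau$ with $L$ members. Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$. If an integer form $\xi$ takes distinct nonzero values on $V$, the functions $e(\theta\xi(v))$ of $\theta$ are orthonormal, so their average has $L^2$-norm $L^{-1/2}$.

Let $f(z)=\sum_\xi f_\xi\, e(\xi(z))$ be a trigonometric polynomial with nonnegative coefficients of sum $1$. Suppose that each $\xi$ in it either vanishes on $V$ or takes distinct nonzero values there. The triangle inequality and Chebyshev's inequality give

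$$\Pr\left(\Bigl|\frac1L\sum_{v\in V}f(\theta v)-\sum_{\xi|_V=0}f_\xi\Bigr|>\lambda\right)\le\frac1{\lambda^2L}.\tag{12}$$

We deduce that each of the following holds with probability at least $1-a_4/L$.

(i) At least $\kappa L$ members $v$ of $V$ satisfy $\|\theta\ell_i(v)\|\le\eta/2$ for all $i$.

(ii) At least $\kappa L$ members $v$ of $V$ satisfy $\|\theta M\ell_i(v)\|\ge\rho$ for all $i\in\tau$.

For (i), take $f(z)=\prod_{j=1}^{r+1}\cos^{2P}(\pi z_j)$. Its frequencies are the short forms. Its constant coefficient is the largest, so it is at least $1/\Phi=3\kappa$. By (12), the average of $f(\theta v)$ is at least $2\kappa$, except with probability at most $1/(\kappa^2L)$. Now $f\le1$ everywhere, and $f(z)\le\kappa$ unless all $\|z_j\|\le\zeta$. So at least $\kappa L$ members have all $\|\theta v_j\|\le\zeta$. For these, $\|\theta\ell_i(v)\|\le Q\zeta=\eta/2$.

For (ii), fix $i\in\tau$ and take $f(z)=\cos^{2p}(\pi M\ell_i(z))$. Only its zero frequency vanishes on $V$, and that coefficient is $\binom{2p}{p}4^{-p}\le p^{-1/2}=1/(8K)$. By (12), the average is at most $1/(4K)$, except with probability at most $64K^2/L$. By the choice of $\rho$, at most $L/(2K)$ members then have $\|\theta M\ell_i(v)\|<\rho$. Removing them for every $i\in\tau$ leaves at least $L/2\ge\kappa L$ members.

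To prove (11), reveal the $\theta_{\sigma,j}$ one at a time, keeping a current star that starts as $V$. Apply (i) to the current star when $\sigma\ne\tau$, and apply (ii) when $\sigma=\tau$. If the assertion holds, keep only the members it describes. If it does not, record a failure and keep all members.

There are at most $2^Kt$ rounds. The current star is therefore always nonempty and has at least $\kappa^{2^Kt}|V|$ members. Given the earlier rounds, each round fails with probability at most $a_5/|V|$. A union bound over sets of $2\Phi$ rounds shows that $2\Phi$ or more failures occur with probability at most $a_3|V|^{-2\Phi}$.

Suppose that there are fewer failures, and let $v$ survive all rounds. For $i\in\tau$ and $\sigma\ne\tau$,

$$\|\ell_i(v)\|_\sigma\le\frac\eta2+\frac{2\Phi}t\le\eta,\qquad \|M\ell_i(v)\|_\tau>\Bigl(1-\frac{2\Phi}t\Bigr)\rho\ge\frac\rho2=Q\eta .$$

So $v$ is good, and (11) is proved.

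It remains to find stars among the differences of $R$. The sunflower lemma of Erdős and Rado¹⁵ states that, among more than $\Phi!\,L^\Phi$ distinct sets of size $\Phi$, there are $L+1$ whose pairwise intersections all coincide. Apply it to the sets

$$\{(\xi,\xi(u)):\xi\text{ short}\},\qquad u\in R.$$

It yields $L+1$ points on which every short form is either constant or injective. The differences from one of these points to the other $L$ form a star.

Now remove the points of $R$ one at a time, without reference to the $\theta$'s. When $j>\Phi!$ points remain, let $L\ge1$ be the largest integer with $\Phi!\,L^\Phi<j$. Remove a point $u$ whose differences to $L$ other remaining points form a star. Since $j\le\Phi!\,(2L)^\Phi$, inequality (11) shows that $s_u$ has no zero in $R$ with probability at most $a_3(2^\Phi\Phi!)^2/j^2$. The expectation in the lemma is therefore at most

$$\Phi!+a_3(2^\Phi\Phi!)^2\sum_{j\ge1}j^{-2},$$

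which depends only on $r$. ∎

Theorem 3 follows quickly. By (6) and Theorem 2, there are at least $\gamma W-n$ corners. Suppose that a test vector $v$, with positive and negative parts $v^+$ and $v^-$, improves a corner $u$. Then $v^+\le u$. Also $v^-\prec v^+$ and $g(v^-)=g(v^+)$, so $v^+\notin T$. Minimality gives $v^+=u$. Distinct corners thus require distinct test vectors.

A min-plus check can be turned into an extended formulation, as is usual for dynamic programs.¹⁶ Give each intermediate result a variable. Write $z=z'+z''$ for an addition, and $z\le z'$, $z\le z''$ for a minimum. Add the final tests and $c'\ge0$. The true results satisfy the constraints for the operations, and in any solution of those constraints each variable is at most its true result. The projection is therefore $C(T)$, so the check has size at least $(\gamma W-n)/2$. Since $W\ge n^2$ and $n\ge D^{1/k}$, both bounds exceed $\gamma W/3$ for large $D$. This proves Theorem 3.

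We close by noting that the algorithm of Theorem 1 also applies to the unbounded knapsack problem with $n$ positive integer weights, real profits and capacity $D-1$. Order the vectors by weight, then by decreasing profit, then lexicographically, and discard offers that exceed the capacity. The least vectors of each attainable weight again form a set of at most $D$ members that is closed under taking parents, so the proof is unchanged. All capacities below $D$ are thus solved in $O(n^k+D^{1+1/k})$ steps for every fixed $k\ge2$, and in particular in $O(n^2+D^{3/2})$ steps.

---

¹ Gomory, R. E., "On the relation between integer and noninteger solutions to linear programs," *Proc. Nat. Acad. Sci.*, 53, 260–265 (1965).

² Sturmfels, B., R. Weismantel, and G. M. Ziegler, "Gröbner bases of lattices, corner polyhedra, and integer programming," *Beiträge Algebra Geom.*, 36, 281–298 (1995).

³ Berman, D., "The number of generators of a colength $N$ ideal in a power series ring," *J. Algebra*, 73, 156–166 (1981).

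⁴ Pokutta, S., and M. Van Vyve, "A note on the extension complexity of the knapsack polytope," *Oper. Res. Lett.*, 41, 347–350 (2013); Pelleriti, N., and S. Pokutta, "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence," arXiv:2612.35578.

⁵ Chan, T. M., and Q. He, "More on change-making and related problems," *J. Comput. System Sci.*, 124, 159–169 (2022).

⁶ Deng, M., X. Mao, and Z. Zhong, "On problems related to unbounded SubsetSum: a unified combinatorial approach," arXiv:2202.13484.

⁷ Alman, J., and V. Vassilevska Williams, "Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs," arXiv:2610.06783.

⁸ See Lemma 3.9, and the work cited with it, in Zhou, H., "Bounded knapsack in truly subquadratic time," arXiv:2611.15792.

⁹ Chiba, N., and T. Nishizeki, "Arboricity and subgraph listing algorithms," *SIAM J. Comput.*, 14, 210–223 (1985).

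¹⁰ Faugère, J.-C., P. Gianni, D. Lazard, and T. Mora, "Efficient computation of zero-dimensional Gröbner bases by change of ordering," *J. Symbolic Comput.*, 16, 329–344 (1993).

¹¹ Demetrescu, C., and G. F. Italiano, "A new approach to dynamic all pairs shortest paths," *J. ACM*, 51, 968–992 (2004).

¹² Yannakakis, M., "Expressing combinatorial optimization problems by linear programs," *J. Comput. System Sci.*, 43, 441–466 (1991). See also Fiorini, S., V. Kaibel, K. Pashkovich, and D. O. Theis, "Combinatorial bounds on nonnegative rank and extended formulations," arXiv:1111.0444.

¹³ Gomory, R. E., "Some polyhedra related to combinatorial problems," *Linear Algebra Appl.*, 2, 451–558 (1969).

¹⁴ Erdős, P., "Extremal problems in number theory," *Proc. Sympos. Pure Math.*, 8, 181–189 (1965).

¹⁵ Erdős, P., and R. Rado, "Intersection theorems for systems of sets," *J. London Math. Soc.*, 35, 85–90 (1960).

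¹⁶ Martin, R. K., R. L. Rardin, and B. A. Campbell, "Polyhedral characterization of discrete dynamic programming," *Operations Res.*, 38, 127–138 (1990).
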